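\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}
\usepackage{cleveref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbb C}
\begin{document}

\title{Backward Stable Numerical Polynomial Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{bui}, following van der Hoeven \cite{vdh}, Bui multiplies two polynomials of degrees $n\ge m\ge1$ with $p$-word floating-point coefficients in time $O(np\log(np))$, with small relative Newton error. Bui also observes that the result is not backward stable. We ask how much extra precision would make it so, and show that it is enough to perturb the inputs randomly and triple the precision, plus $O(1)$ words. With high probability, the output is then \emph{exactly} the product of two real polynomials that agree with the inputs to $p$ words, relative to their Newton polygons. The time complexity does not change.

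Among methods that rely only on a bound for the relative Newton error, the best factor is $3-1/m$, up to lower-order terms. Extra precision without perturbation is far less effective: the correctly rounded product can need a factor of $\Omega(\sqrt{n/\log n})$.
\end{abstract}

\section{Introduction}

An algorithm is \emph{backward stable} if its output is the exact answer for a slightly different input. This is the usual standard of accuracy in numerical linear algebra. We study whether fast multiplication of floating-point polynomials can meet it.

Our machine model is the word RAM of \cite{bui}, with $w$-bit words, together with a source of random words. A $p$-word floating-point number has a $p$-word mantissa and an $O(1)$-word exponent. The two factors have degrees $n$ and $m$, where $1\le m\le n\le2^w$. The problem is the following.
\begin{quote}
Given $a$ and $b$ with $p$-word floating-point coefficients, find a polynomial with $O(p)$-word floating-point coefficients that equals $\hat a\hat b$, for some real $\hat a$ and $\hat b$ that agree with $a$ and $b$ to $p$ words.
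\end{quote}
Agreement is measured relative to the Newton polygon (\Cref{def:backward}). When the absolute values of the coefficients form a positive log-concave sequence, this is coefficientwise relative error, up to a factor of $2$.

If all exponents are close to one another, exact integer multiplication solves the problem. In general, the exact product is too long to write down. For $a=b=\sum_{i\le n}2^{-i^2}x^i$, its middle coefficient alone has about $n^2/2$ bits.

The algorithms of \cite{vdh,bui} handle arbitrary exponents in time $O(np\log(np))$, but they only control the forward error. In \cite[Section~8.1]{bui}, Bui asks whether the algorithm can be backward stable, and rules this out with $(x+1)^2+\eps$, whose factors are at distance $\sqrt\eps$ from $x+1$. This example shows that the precision has to be at least doubled. It leaves open whether doubling, or any constant factor, is enough.

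We answer this question. Let the required backward error be $2^{-t}$.
\begin{itemize}
\item After a random perturbation of the inputs, \emph{any} multiplication routine that is forward accurate to $(3-1/m)t+O(q+\log n)$ bits gives backward error $2^{-t}$, except with probability $2^{-q}$. Hence the problem above can be solved in time $O(np\log(np))$, with $3p+O(1)$ words per output coefficient and failure probability at most $2^{-w}$.
\item No other perturbation, random or chosen with knowledge of the input, lowers the factor $3-1/m$, as long as the routine is known only through its forward error bound. The lower bound matches up to $O(\sqrt t+\log n)$ bits in general, and up to $O(\log n)$ bits when $m\ge3t^2\ln(4t)$.
\item Without a perturbation, no constant factor works. For $t\ge6\log_2(n+1)$, correctly rounding the exact product needs $\Omega(t\sqrt{n/\log n})$ bits in the worst case over inputs of degree at most $n$.
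\end{itemize}
Bui's example is thus the case $m=1$ of a factor that tends to $3$. We know of no earlier fast multiplication algorithm with a backward error bound for arbitrary exponents.

The algorithm is \Cref{alg:main}. \Cref{thm:accuracy} bounds its error and \Cref{thm:time} its running time. The lower bounds are \Cref{thm:optimal} and \Cref{prop:rounding}. The reason for the number $3$ is explained in \Cref{sec:overview}, which can be read right after \Cref{sec:notation}.

\section{Notation}
\label{sec:notation}

\begin{table}[t]
\centering
\begin{tabular}{cc}
Symbol & Meaning\\ \hline
$a$, $b$ & inputs, of degrees $n\ge m$\\
$\bar a$, $\bar b$ & perturbed inputs\\
$\tilde c$ & computed product\\
$\hat a$, $\hat b$ & exact factors of $\tilde c$\\
$A$, $B$, $C$ & weights given by the Newton polygons\\
$\beta$ & a root of $\bar b$\\
$\delta$ & forward error\\
$\eps=2^{-t}$ & backward error\\
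$\nu$ & $n+1$\\
$\theta$ & step of the perturbation\\
$2^{-q}$ & failure probability
\end{tabular}
\caption{Notation.}
\end{table}

We write $[n]=\{0,1,\dots,n\}$. Since we evaluate polynomials often, we depart from \cite{bui} and write $a_i$ for the coefficient of $x^i$ and $a(z)$ for the value at $z\in\CC$. A bar never denotes complex conjugation. Throughout, $\nu=n+1$, $t\ge2$ is an integer, and $\eps=2^{-t}$. All implied constants are absolute.

The inputs are real, and we assume $a_0a_nb_0b_m\ne0$. Zeros at the ends can be removed first and restored afterwards.

As in \cite{bui}, let $f(i)=-\lceil\log_2|a_i|\rceil$ and $g(j)=-\lceil\log_2|b_j|\rceil$, with value $+\infty$ at a zero coefficient. Their lower convex hulls $\breve f$ and $\breve g$ are the Newton polygons. Put
\[
A_i=2^{-\breve f(i)},\qquad B_j=2^{-\breve g(j)},\qquad C_k=\max_{i+j=k}A_iB_j .
\]
Then $|a_i|\le A_i$ for all $i$, and $|a_i|>A_i/2$ at each vertex of $\breve f$, in particular at $0$ and $n$. The same holds for $b$. These weights always belong to the original inputs $a$ and $b$.

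For polynomials $u$, $v$, $e$ of degrees at most $n$, $m$, $n+m$, define
\[
\|u\|_A=\max_i\frac{|u_i|}{A_i},\qquad
\|v\|_B=\max_j\frac{|v_j|}{B_j},\qquad
\|e\|_C=\max_k\frac{|e_k|}{C_k}.
\]
Whenever one of these norms appears, the degree bound is understood. The \emph{relative Newton error} of \cite{bui} is $\|\tilde c-ab\|_C$.

\begin{definition}[Backward Newton error]
\label{def:backward}
A polynomial $\tilde c$ has backward Newton error at most $\eps$ if there are real polynomials $\hat a$ and $\hat b$ with
\[
\tilde c=\hat a\hat b,\qquad \|\hat a-a\|_A\le\eps,\qquad \|\hat b-b\|_B\le\eps .
\]
\end{definition}

To pass between coefficients and values, we use
\[
A(z)=\max_iA_i|z|^i,\qquad B(z)=\max_jB_j|z|^j .
\]

\begin{lemma}
\label{lem:weights}
The following statements hold, and so do their analogues for $b$ and $B$.
\begin{enumerate}
\item[(i)] $|u(z)|\le\nu\|u\|_AA(z)$ and $|e(z)|\le2\nu\|e\|_CA(z)B(z)$.
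\item[(ii)] If $|z|\le(1+1/\nu)|z'|$, then $A(z)\le3A(z')$.
\item[(iii)] For each $i\in[n]$ there is $r>0$ with $A(r)=A_ir^i$.
\item[(iv)] For each $z\ne0$ there is $i$ with $A(z)=A_i|z|^i$ and $|a_i|>A_i/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), bound each term and count the terms. For (ii), use $(1+1/\nu)^n<3$. For (iii), let $\log_2r$ be the slope of a supporting line of $\breve f$ at $i$. For (iv), note that $i\log_2|z|-\breve f(i)$ attains its maximum at a vertex of $\breve f$.
\end{proof}

\section{Prior works}
\label{sec:prior}

Besides Cauchy's estimates, the maximum principle, Schwarz's lemma and Rouch\'e's theorem, we use two results.
\begin{itemize}
\item \emph{Forward accurate multiplication} \cite[Theorems~1 and~2]{bui}. Two polynomials of degrees $n\ge m$ with $p$-word floating-point coefficients can be multiplied, in $p$-word precision, with relative Newton error at most $23(m+1)2^{-wp}$ in time $O(np\log(np))$. The time analysis there assumes that a square root can be approximated to $\Omega(w)$ bits in constant time, and we adopt the same convention. This result is used only in \Cref{sec:time}.
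\item \emph{Koebe's one-quarter theorem} \cite[Theorem~2.3]{duren}. If $\psi$ is holomorphic and injective on the open disc with center $y$ and radius $r$, then its image contains the open disc with center $\psi(y)$ and radius $r|\psi'(y)|/4$.
\end{itemize}
The idea of applying the theory of univalent functions to an inverse branch of a polynomial, on a disc free of critical values, is taken from Smale \cite{smale}.

\section{Related problems}

Perturbing a problem at random, in order to solve it with small backward error, is a known approach to matrix diagonalization. It was studied by Davies \cite{davies} and by Banks, Garza-Vargas, Kulkarni and Srivastava \cite{bgks}. We follow the same plan. For smoothed analysis of univariate condition numbers, see Tonelli-Cueto and Tsigaridas \cite{tct}.

In root finding, Tisseur and Van Barel \cite{tvb} measure backward error relative to the Newton polygon, essentially in the norm $\|\cdot\|_A$. The ratio $B(\beta)/|\beta\bar b'(\beta)|$ that appears below is, up to a factor $O(\nu)$, the relative condition number of a root used by Imbach and Moroz \cite{im}.

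The closest analytic result that we know concerns the linearized problem. Suppose $a$ and $b$ have coefficients bounded by $1$, and $|a|+|b|\ge\eta$ at the roots of $ab$. Fricain, Hartmann, Ross and Timotin \cite{fhrt} show that the minimal solution of $ua+vb=1$ has coefficients at most $K\eta^{-2}$, where $K$ depends on the degrees, and that the exponent is sharp. The constant from their proof is at least exponential in the degrees, which would cost $\Omega(n)$ bits here. We need the nonlinear equation, arbitrary Newton polygons, and constants polynomial in $n$.

\section{Factoring a perturbed product}

In this section we give a condition on two factors under which every polynomial near their product has factors near them.

\begin{definition}[Separated pair]
Let $0<\sigma,\tau\le1$. A pair $(\bar a,\bar b)$ of real polynomials is \emph{$(\sigma,\tau)$-separated} if $\|\bar a\|_A\le2$, $\|\bar b\|_B\le2$, $\bar b_0\bar b_m\ne0$, and every complex root $\beta$ of $\bar b$ satisfies
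\begin{equation}
\label{eq:separated}
|\bar a(\beta)|\ge\sigma A(\beta),\qquad |\beta\bar b'(\beta)|\ge\tau B(\beta).
\end{equation}
\end{definition}

In particular, $\bar b$ has $m$ distinct nonzero roots. The roots of $\bar a$ may be multiple.

\begin{proposition}
\label{prop:factor}
Let $(\bar a,\bar b)$ be $(\sigma,\tau)$-separated, let $\delta>0$, and suppose that
\[
\omega:=\frac{2^{14}\nu^5\delta}{\sigma\tau}\le\min(\sigma,\tau).
\]
Then every real $\tilde c$ with $\|\tilde c-\bar a\bar b\|_C\le\delta$ equals $\hat a\hat b$, for some real $\hat a$ and $\hat b$ with $\|\hat a-\bar a\|_A\le\omega$ and $\|\hat b-\bar b\|_B\le\omega$.
\end{proposition}

For a first example, take $a=b=\bar b=x+1$ and $\bar a=x+1+\sigma$. This pair is $(\sigma,1)$-separated. The proposition says that errors up to a small multiple of $\sigma^2$ can be absorbed into real factors. This is the right order, since $\bar a\bar b$ has discriminant $\sigma^2$.

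\begin{proof}
Put
\[
e=\tilde c-\bar a\bar b,\qquad
s=\frac{80\nu^2\delta}{\sigma\tau},\qquad
s_0=\frac{\min(\sigma,\tau)}{24\nu^2},\qquad
\lambda=4\nu^2s .
\]
The hypothesis gives $2s\le s_0\le1/2$ and $\lambda\le1/4$. Also $27\nu\lambda\le\omega$.

\paragraph{Step 1: following one root.}
Fix a root $\beta$ of $\bar b$ and write $z=\beta(1+\zeta/\nu)$. For $|\zeta|\le1$, \Cref{lem:weights}(i) and (ii) give
\[
|\bar a(z)|\le6\nu A(\beta),\qquad |\bar b(z)|\le6\nu B(\beta),\qquad |e(z)|\le18\nu\delta A(\beta)B(\beta).
\]
By Cauchy's estimates, the Taylor coefficients in $\zeta$ obey the same bounds. So for $|\zeta|\le s_0$,
\begin{align*}
|\bar a(z)|&\ge(\sigma-12\nu|\zeta|)A(\beta)\ge\frac\sigma2A(\beta),\\
|\bar b(z)|&\ge\Bigl(\frac{\tau|\zeta|}\nu-12\nu|\zeta|^2\Bigr)B(\beta)\ge\frac{\tau|\zeta|}{2\nu}B(\beta).
\end{align*}
Thus $\beta$ is the only root of $\bar a\bar b$ with $|\zeta|\le s_0$, and it is simple. On the circle $|\zeta|=s$,
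\[
|\bar a(z)\bar b(z)|\ge20\nu\delta A(\beta)B(\beta)>|e(z)|.
\]
By Rouch\'e's theorem, $\tilde c$ has exactly one root $\hat\beta$ in the disc
\[
D_\beta=\{z:|z-\beta|<s|\beta|/\nu\}.
\]

\paragraph{Step 2: the factors.}
The discs $D_\beta$ are disjoint. Indeed, if $D_\beta$ meets $D_{\beta'}$ and $|\beta'|\le|\beta|$, then $|\beta'-\beta|<s_0|\beta|/\nu$, so $\beta'=\beta$ by Step~1. The $m$ roots $\hat\beta$ are therefore distinct. Conjugation permutes the discs and $\tilde c$ is real, so conjugation permutes the $\hat\beta$. Hence
\[
\hat b=\bar b_m\prod_\beta(x-\hat\beta),\qquad \hat a=\tilde c/\hat b
\]
are real polynomials of degrees $m$ and at most $n$.

\paragraph{Step 3: a circle that avoids the roots.}
Let $r_0>0$. Divide $[r_0,(1+1/\nu)r_0]$ into $\nu$ equal intervals. Since $m<\nu$, one of them has no $|\beta|$ in its interior. Let $r$ be its midpoint, and let $|z|=r$. For each root $\beta$ we have $|z-\beta|\ge r_0/(2\nu^2)\ge r/(3\nu^2)$, and so
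\begin{equation}
\label{eq:avoid}
\frac{\max(|z|,|\beta|)}{|z-\beta|}\le1+3\nu^2\le4\nu^2 .
\end{equation}
It follows that $\sum_\beta|\beta-\hat\beta|/|z-\beta|\le\lambda$. Expanding
\[
\frac{\hat b(z)}{\bar b(z)}=\prod_\beta\Bigl(1+\frac{\beta-\hat\beta}{z-\beta}\Bigr)
\]
and using $\exp(\lambda)-1\le2\lambda$, we get
\begin{equation}
\label{eq:ratio}
\Bigl|\frac{\hat b(z)}{\bar b(z)}-1\Bigr|\le2\lambda\le\frac12,\qquad
\Bigl|\frac{\bar b(z)}{\hat b(z)}-1\Bigr|\le4\lambda .
\end{equation}

We also need a lower bound for $|\bar b(z)|$. Choose $j$ with $B(z)=B_j|z|^j$, and let $l=\min(j,m-1)$, so that $j-l\in\{0,1\}$. Since $l<m$, we have the partial fraction expansion
\[
\frac{z^l}{\bar b(z)}=\sum_\beta\frac{\beta^l}{\bar b'(\beta)(z-\beta)} .
\]
Multiply it by $B_jz^{j-l}$, and apply \eqref{eq:separated} and \eqref{eq:avoid}:
\begin{equation}
\label{eq:lower}
\frac{B(z)}{|\bar b(z)|}\le\sum_\beta\frac{B_j|\beta|^j}{|\beta\bar b'(\beta)|}\cdot\frac{\max(|z|,|\beta|)}{|z-\beta|}\le\frac{4\nu^3}\tau .
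\end{equation}

\paragraph{Step 4: the coefficients.}
We have $\hat a-\bar a=\bar a\,(\bar b/\hat b-1)+e/\hat b$. On the circle of Step~3, \Cref{lem:weights}(i), \eqref{eq:ratio} and \eqref{eq:lower} give
\begin{align*}
|\hat a(z)-\bar a(z)|&\le\Bigl(8\nu\lambda+\frac{16\nu^4\delta}\tau\Bigr)A(r)\le9\nu\lambda A(r),\\
|\hat b(z)-\bar b(z)|&\le4\nu\lambda B(r).
\end{align*}
Given $i\in[n]$, use \Cref{lem:weights}(iii) to choose $r_0$ with $A(r_0)=A_ir_0^i$. Then $A(r)\le3A_ir^i$. Cauchy's estimate yields
\[
|\hat a_i-\bar a_i|\le27\nu\lambda A_i\le\omega A_i .
\]
The coefficients of $\hat b-\bar b$ are bounded in the same way.
\end{proof}

\section{The main algorithm}

\subsection{Overview}
\label{sec:overview}

This subsection is informal. When an error $e$ is added to $\bar a\bar b$, a root $\beta$ of $\bar b$ moves, to first order, by
\[
-\frac{e(\beta)}{\bar a(\beta)\,\bar b'(\beta)} .
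\]
For the original inputs, both factors of the denominator may vanish. A perturbation of size $\eps$ can raise the first to about $\eps$. It can raise the second to about $\eps^{1-1/m}$, as the polynomial $(x+1)^m-\eps$ suggests. The root itself is allowed to move by about $\eps$. The error that can be tolerated is the product of these three quantities, $\eps^{3-1/m}$.

It remains to show that a random perturbation reaches these values at all roots at once, for every Newton polygon, losing only a power of $n$.

\subsection{The algorithm}

Let $q\ge1$ be an integer, and set
\begin{equation}
\label{eq:parameters}
\ell=q+1+2\lceil\log_2\nu\rceil,\qquad
\theta=2^{-t-\ell-2},\qquad
\delta=2^{-29}\nu^{-5}\theta^{3-1/m}.
\end{equation}
Thus
\begin{equation}
\label{eq:bits}
\log_2(1/\delta)=(3-1/m)\,t+O(q+\log\nu).
\end{equation}
In \Cref{alg:main}, $\textsc{Multiply}(\bar a,\bar b,\delta')$ is any routine that returns a real approximation of $\bar a\bar b$ with relative Newton error at most $\delta'$. That error is measured with the Newton polygons of the routine's own inputs $\bar a$ and $\bar b$.

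\begin{algorithm}
\caption{Backward stable multiplication, with the parameters \eqref{eq:parameters}.}
\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Perturb}{$a,\breve f$}
\For{$i\in[\deg a]$}
\State $u_i\gets\theta\cdot2^{\lceil-\breve f(i)\rceil}$
\State $\xi_i\gets$ an independent uniform element of $\{0,\dots,2^\ell-1\}$
\State $\bar a_i\gets u_i\cdot(\lfloor a_i/u_i\rfloor+\xi_i)$
\EndFor
\State \Return $\bar a$
\EndProcedure
\Procedure{BackwardStableMultiply}{$a,b$}
\State $\bar a\gets\textsc{Perturb}(a,\breve f)$
\State $\bar b\gets\textsc{Perturb}(b,\breve g)$
\State \Return $\textsc{Multiply}(\bar a,\bar b,\delta/16)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

We have $\theta A_i\le u_i<2\theta A_i$. So $\bar a_i$ is uniform on $2^\ell$ values spaced at least $\theta A_i$ apart, and $|\bar a_i-a_i|\le2^\ell u_i$. The same holds for $\bar b$. In particular,
\begin{equation}
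\label{eq:close}
\|\bar a-a\|_A\le\eps/2\le1/8,\qquad \|\bar b-b\|_B\le\eps/2\le1/8,
\end{equation}
and the first and last coefficients of $\bar a$ and $\bar b$ are nonzero.

\begin{theorem}
\label{thm:accuracy}
With probability at least $1-2^{-q}$, every real $\tilde c$ with $\|\tilde c-\bar a\bar b\|_C\le\delta$ has backward Newton error at most $\eps$. The output of \Cref{alg:main} always satisfies $\|\tilde c-\bar a\bar b\|_C\le\delta$ and $\|\tilde c-ab\|_C\le2\nu\eps$.
\end{theorem}

So even an unlucky run has small forward error. The factors $\hat a$ and $\hat b$ occur only in the analysis, and are never computed.

\subsection{Technical lemmas}

To prove \Cref{thm:accuracy}, we show that $(\bar a,\bar b)$ is likely to be separated. The harder condition in \eqref{eq:separated} is the second one, because $\beta$ and $\bar b'$ depend on the same random choices. We reduce it to a statement about one coefficient at a time.

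Let $\bar b$ satisfy \eqref{eq:close}. For $j\in[m]$, define
\[
R_j(z)=-\sum_{l\ne j}\bar b_lz^{l-j},\qquad
E_j=\{0\}\cup\{R_j(z):z\in\CC\setminus\{0\},\ R_j'(z)=0\}.
\]
Then
\begin{equation}
\label{eq:R}
\bar b(z)=z^j\bigl(\bar b_j-R_j(z)\bigr).
\end{equation}
The set $E_j$ does not depend on $\bar b_j$. It has at most $m+1$ elements, because $z^{j+1}R_j'(z)$ is a nonzero polynomial of degree at most $m$.

\begin{lemma}
\label{lem:koebe}
Suppose that, for every $j\in[m]$, the distance from $\bar b_j$ to $E_j$ is at least $\theta B_j/2$. Then every root $\beta$ of $\bar b$ satisfies
\[
|\beta\bar b'(\beta)|\ge2^{-7}\theta^{1-1/m}B(\beta).
\]
\end{lemma}
\begin{proof}
By \Cref{lem:weights}(iv) and \eqref{eq:close}, there is $j$ with $B(\beta)=B_j|\beta|^j$ and $|\bar b_j|\ge B_j/4$. Let $U$ be the open disc with center $\bar b_j$ and radius $\theta B_j/2$.

View $R_j$ as a nonconstant map of the Riemann sphere. It sends each of $0$ and $\infty$ to $0$ or $\infty$. So $U$ contains neither $R_j(0)$ nor $R_j(\infty)$, and it contains no critical value. By \eqref{eq:R}, $R_j(\beta)=\bar b_j$. Since $U$ is simply connected, there is a holomorphic branch $\psi\colon U\to\CC\setminus\{0\}$ of $R_j^{-1}$ with $\psi(\bar b_j)=\beta$. It is injective. Differentiating \eqref{eq:R} shows that $\bar b'(\beta)\ne0$ and $|\psi'(\bar b_j)|=|\beta|^j/|\bar b'(\beta)|$.

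By Koebe's theorem, $\psi(U)$ contains the disc $|z-\beta|<\kappa|\beta|$, where
\begin{equation}
\label{eq:kappa}
\kappa=\frac{\theta B(\beta)}{8|\beta\bar b'(\beta)|}.
\end{equation}
As $0\notin\psi(U)$, we have $\kappa\le1$. On this disc, \eqref{eq:R} gives
\[
|\bar b(z)|\le\tfrac12\theta B_j|z|^j\le2^{m-1}\theta B(\beta).
\]
By Cauchy's estimates,
\[
\bar b(z)=\sum_{l=1}^md_l\Bigl(\frac{z-\beta}{\kappa\beta}\Bigr)^l
\quad\text{with}\quad|d_l|\le2^{m-1}\theta B(\beta).
\]
Now evaluate this expansion on the circle $|z|=|\beta|$, where $|z-\beta|\le2|\beta|$. Since $2/\kappa\ge2$,
\[
\frac{B(\beta)}4\le|\bar b_j||\beta|^j\le\max_{|z|=|\beta|}|\bar b(z)|\le\theta\Bigl(\frac4\kappa\Bigr)^mB(\beta).
\]
Therefore $\kappa\le4(4\theta)^{1/m}\le16\theta^{1/m}$. Substituting this in \eqref{eq:kappa} proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:random}
With probability at least $1-2^{-q}$, the pair $(\bar a,\bar b)$ is $(\sigma,\tau)$-separated with $\sigma=\theta/2$ and $\tau=2^{-7}\theta^{1-1/m}$.
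\end{lemma}
\begin{proof}
In view of \eqref{eq:close}, only \eqref{eq:separated} can fail.

Fix $j$, and condition on all coefficients of $\bar b$ except $\bar b_j$. This fixes $E_j$. An open disc of radius $\theta B_j/2$ contains at most one possible value of $\bar b_j$. Summing over the elements of $E_j$ and over $j$, the hypothesis of \Cref{lem:koebe} fails with probability at most $(m+1)^22^{-\ell}$.

Next, condition on $\bar b$ and fix one of its roots $\beta$. Choose $i$ with $A(\beta)=A_i|\beta|^i$, and condition on all coefficients of $\bar a$ except $\bar a_i$. The $2^\ell$ possible values of $\bar a(\beta)$ are at least $\theta A(\beta)$ apart, so at most one of them has modulus below $\theta A(\beta)/2$. Summing over the roots, the first inequality of \eqref{eq:separated} fails with probability at most $m2^{-\ell}$.

The total is at most $2\nu^22^{-\ell}\le2^{-q}$.
\end{proof}

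\begin{proof}[Proof of \Cref{thm:accuracy}]
Suppose the conclusion of \Cref{lem:random} holds. The quantity $\omega$ of \Cref{prop:factor} is then
\[
\omega=\frac{2^{14}\nu^5\delta}{2^{-8}\theta^{2-1/m}}=2^{-7}\theta\le\min(\sigma,\tau,\eps/2).
\]
So the proposition applies, and together with \eqref{eq:close} it gives the first statement.

For the second statement, $|\bar a_i|\le2A_i$ implies $-\lceil\log_2|\bar a_i|\rceil\ge\breve f(i)-2$. The right side is convex in $i$, so the weights belonging to $\bar a$ are at most $4A_i$. Likewise, those belonging to $\bar b$ are at most $4B_j$. The guarantee of \textsc{Multiply} therefore gives $\|\tilde c-\bar a\bar b\|_C\le\delta$.

Finally, $|\bar a_i\bar b_j-a_ib_j|\le(\eps+\eps^2/4)A_iB_j$ by \eqref{eq:close}, and each coefficient of the product has at most $\nu$ terms. Hence $\|\tilde c-ab\|_C\le\delta+\nu(\eps+\eps^2/4)\le2\nu\eps$.
\end{proof}

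\section{Time complexity of the main algorithm}
\label{sec:time}

\begin{theorem}
\label{thm:time}
Let $a$ and $b$ have $p$-word floating-point coefficients, and let $t=wp\ge2$ and $q=w$. Then \Cref{alg:main} can be run in time $O(np\log(np))$, with output coefficients of $3p+O(1)$ words.
\end{theorem}
\begin{proof}
The exponents $f$ and $g$ are read off the input, and one linear scan finds their lower convex hulls. Each $u_i$ is a power of two, so $\lfloor a_i/u_i\rfloor$ is obtained by comparing exponents and shifting. Since $n\le2^w$, we have $\ell\in O(w)$. The integer $\bar a_i/u_i$ has at most $t+\ell+4$ bits. Thus \textsc{Perturb} takes time $O(np)$.

For \textsc{Multiply}, use the algorithm quoted in \Cref{sec:prior} at a precision of
\[
p'=\Bigl\lceil\frac{3(t+\ell+2)+6\lceil\log_2\nu\rceil+39}w\Bigr\rceil=3p+O(1)
\]
words. The coefficients of $\bar a$ and $\bar b$ are exact at this precision. We have $2^{-wp'}\le\delta/(2^{10}\nu)$, so the relative Newton error is at most $23\nu2^{-wp'}\le\delta/16$. The call takes time $O(np'\log(np'))$.
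\end{proof}

The same proof gives the same time bound for any $q\in O(wp)$, with $O(p)$-word output. The failure probability can therefore be made as small as the error itself.

\section{Lower bounds}

\subsection{The factor is optimal}

\Cref{alg:main} picks a target $\bar a\bar b$, and then uses nothing about the output except its distance from that target. The following quantity describes the best possible method of this kind. The target may depend on the input in any way.

\begin{definition}[Required precision]
Let $P^*(n,m,t)$ be the infimum of all $P$ with the following property. For all inputs $a$, $b$ of degrees $n$, $m$, there is a real polynomial $c^\circ$ of degree at most $n+m$ such that every real $\tilde c$ with $\|\tilde c-c^\circ\|_C\le2^{-P}$ has backward Newton error at most $2^{-t}$.
\end{definition}

\begin{theorem}
\label{thm:optimal}
For all $n\ge m\ge1$ and $t\ge2$,
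\[
\Bigl(3-\frac1m\Bigr)t-O\bigl(\min(m,\sqrt t)+\log\nu\bigr)
\le P^*(n,m,t)\le
\Bigl(3-\frac1m\Bigr)t+O(\log\nu).
\]
If $m\ge3t^2\ln(4t)$, then $|P^*(n,m,t)-3t|\in O(\log\nu)$.
\end{theorem}

In the hard inputs, both factors are close to one polynomial with a root of high multiplicity, and they differ by a small linear term. That term is just too large for an allowed perturbation to cancel it.

\begin{lemma}
\label{lem:thin}
Let $0<\mu\le1$, $0<\gamma<1$ and $\alpha=1-\gamma$. Let $S$ be a real polynomial of degree at most $m$, with a root of multiplicity at least $k\ge1$ at $\alpha$. Suppose $|S(0)|\ge\mu$, and $\mu\le|S|\le1$ on the unit circle. Then
\[
2^{-P^*(n,m,t)}\le\frac{2^{14}\nu^3}{\gamma\mu^3}\,\eps^{3-1/k}.
\]
\end{lemma}
\begin{proof}
Put
\[
\eta=3\nu\eps,\qquad r=\gamma\eps^{1/k},\qquad\kappa=3\eta/r .
\]
Call $(\hat a,\hat b)$ \emph{admissible} if it satisfies the two inequalities of \Cref{def:backward}. For any input, the constant coefficient of an admissible product lies within $3\eps C_0$ of $a_0b_0$, so $2^{-P^*}\le1$. If $\eta>\mu/8$, the claimed bound exceeds $2^{14}/24^3>1$. We may therefore assume $\eta\le\mu/8$.

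Let $\kappa'=\kappa$ if $\kappa\le\mu/4$, and $\kappa'=0$ otherwise. Obtain $a$ from $S+\kappa'(x-\alpha)$ by moving each coefficient with index in $[n]$, by at most $\eps$, to a nonzero multiple of $\eps$. Obtain $b$ from $S$ in the same way, with indices in $[m]$.

All coefficients of $a$ and $b$ have modulus below $2$. So they are $(t+1)$-bit numbers, and $A_i,B_j\le2$. Also $|a_0|,|b_0|\ge\mu/2$, so $C_0\ge\mu^2/4$. On the closed unit disc, every admissible pair satisfies
\begin{equation}
\label{eq:admissible}
|\hat a(z)-S(z)-\kappa'(z-\alpha)|\le\eta,\qquad|\hat b(z)-S(z)|\le\eta .
\end{equation}

Let $P$ have the property that defines $P^*$, and put $\Delta=2^{-P}C_0$. Both $c^\circ$ and $c^\circ+\Delta$ are admissible products, so there are admissible pairs with
\[
\hat a_2\hat b_2-\hat a_1\hat b_1=\Delta .
\]
Here the subscripts label polynomials, not coefficients. We claim that
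\begin{equation}
\label{eq:Delta}
\Delta\le48\kappa\eta^2/\mu .
\end{equation}

\paragraph{Case 1: $\kappa>\mu/4$.}
Evaluating at $\alpha$ and using \eqref{eq:admissible} gives $\Delta\le2\eta^2\le8\kappa\eta^2/\mu$.

\paragraph{Case 2: $\kappa\le\mu/4$.}
Put $V=\hat b_2-\hat b_1$, $D=\hat a_2-\hat b_1$ and $W=\hat a_2-\hat a_1+V$. Then
\begin{equation}
\label{eq:identity}
\Delta=DV+\hat b_1W .
\end{equation}
On the closed unit disc, \eqref{eq:admissible} gives $|V|\le2\eta$ and $|D(z)-\kappa(z-\alpha)|\le2\eta$. Since $\kappa\ge3\eta$, also $|D|\le3\kappa$. On the unit circle, $|\hat b_1|\ge\mu/2$. So \eqref{eq:identity} and the maximum principle give
\[
|W|\le\frac2\mu(\Delta+6\kappa\eta)\quad\text{on the closed unit disc.}
\]

Because $\kappa r>2\eta$, Rouch\'e's theorem gives a root $z_0$ of $D$ with $|z_0-\alpha|<r$. Schwarz's lemma on the disc $|z-\alpha|\le\gamma$ gives $|S(z_0)|\le(r/\gamma)^k=\eps$. Hence $|\hat b_1(z_0)|\le2\eta$. Evaluating \eqref{eq:identity} at $z_0$, we find
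\[
\Delta\le\frac{4\eta}\mu(\Delta+6\kappa\eta)\le\frac\Delta2+\frac{24\kappa\eta^2}\mu .
\]
This proves \eqref{eq:Delta}.

\medskip
In both cases,
\[
2^{-P}\le\frac{192\kappa\eta^2}{\mu^3}=\frac{15552\,\nu^3}{\gamma\mu^3}\,\eps^{3-1/k},
\]
and $15552<2^{14}$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:optimal}]
The upper bound follows from \Cref{thm:accuracy} and \eqref{eq:bits} with $q=1$. Take $c^\circ=\bar a\bar b$ for any successful choice of the random integers.

For the lower bound, let $k=\min(m,\lceil\sqrt t\rceil)$. Apply \Cref{lem:thin} to $S=((2x-1)/3)^k$, with $\gamma=1/2$ and $\mu=3^{-k}$. This gives
\[
P^*\ge(3-1/k)t-O(k+\log\nu).
\]
Either $k=m$, or else $t/k\le\sqrt t<m$. In both cases the stated bound follows.

Now let $m\ge3t^2\ln(4t)$. We use a polynomial approximation to a power of a Blaschke factor. Put $\gamma=1/(2t)$, $\alpha=1-\gamma$, $L=\lceil2t\ln(4t)\rceil$, and
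\[
S=\frac12\Bigl((x-\alpha)\,\frac{1-(\alpha x)^L}{1-\alpha x}\Bigr)^t .
\]
This is a polynomial of degree $tL\le m$, and $\alpha^L\le1/(4t)$. On the unit circle, $|z-\alpha|=|1-\alpha z|$, so
\[
|S(z)|=\tfrac12|1-(\alpha z)^L|^t\in[\tfrac14,1].
\]
Also $|S(0)|=\alpha^t/2\ge1/4$. Apply \Cref{lem:thin} with $k=t$ and $\mu=1/4$. Since $\eps^{-1/t}=2$ and $t\le\nu$, we get $2^{-P^*}\le2^{22}\nu^4\eps^3$. Together with the upper bound, this proves the last statement.
\end{proof}

\subsection{Correct rounding is not enough}

One might hope to skip the perturbation and round the exact product instead. We show that this needs far more bits, even when all input coefficients are zero or signed powers of two.

\begin{proposition}
\label{prop:rounding}
Let $k\ge1$ and $P\ge1$ be integers. There are inputs $a$, $b$ with $n\in O(k^2\log(2k))$, whose coefficients are zero or signed powers of two, with the following property. Let $\tilde c$ be obtained by rounding each coefficient of $ab$ to the nearest floating-point number with a $P$-bit mantissa. If $\tilde c$ has backward Newton error at most $\eps\le1/(12\nu^2)$, then
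\[
P\ge(k+1)\bigl(t-\log_2(6\nu^2)\bigr)-3 .
\]
\end{proposition}

Taking $k$ as large as a given degree bound permits yields the estimate $\Omega(t\sqrt{n/\log n})$ from the introduction.

\begin{proof}
We construct $b$ by a classical pigeonhole argument (see \cite{bek}). Choose $M\in O(k^2\log(2k))$ with $2^M>(M+1)^{k(k+1)/2}$. For $\xi\in\{0,1\}^M$, the sum $\sum_{j<M}\xi_jj^l$ takes at most $(M+1)^{l+1}$ values. So two different vectors $\xi$ give the same sums for all $0\le l<k$. Their difference, divided by a power of $x$, is a polynomial $b$ with coefficients in $\{0,\pm1\}$, with $b_0\ne0$, and with a root of multiplicity at least $k$ at $1$. Let $m<M$ be its degree.

Put $\lambda=2^{-P-2}$ and
\[
a=(1-x)(1+\lambda x^{m+1}).
\]
Then $n=m+2$, and $A_i\le1$ for all $i$. With $d=(1-x)b$, we have $ab=d+\lambda x^{m+1}d$. The coefficients of $d$ lie in $\{0,\pm1,\pm2\}$, and the two summands overlap only at $x^{m+1}$. The coefficient there is $\pm1+\lambda b_0$, which rounds to $\pm1$. All other coefficients are exact. Hence
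\[
\tilde c=ab-\lambda b_0x^{m+1}.
\]

Suppose $\tilde c=\hat a\hat b$ with $\|\hat a-a\|_A\le\eps$. Put $r=6\nu\eps\le1/(2\nu)$. On the disc $|z-1|\le r$ we have $1/2\le|z|^i\le2$ for $i\in[n]$, and so $|\hat a-a|\le2\nu\eps=r/3$. On its boundary, $|a|\ge r(1-2\lambda)\ge3r/4$. By Rouch\'e's theorem, $\hat a$ has a root $z_0$ in this disc, and then $|a(z_0)|\le2\nu\eps$.

On the disc $|z-1|\le1/\nu$ we have $|b|\le3\nu$, so Schwarz's lemma gives $|b(z_0)|\le3\nu(\nu r)^k$. Since $\tilde c(z_0)=0$,
\[
2^{-P-3}\le\lambda|z_0|^{m+1}=|a(z_0)b(z_0)|\le(6\nu^2\eps)^{k+1}.
\]
Taking logarithms finishes the proof.
\end{proof}

Neither lower bound uses that $\hat a$ and $\hat b$ are real. Allowing complex factors would not help.

\section{Discussion}

\subsection{What the backward bound provides}

Suppose $|a_0|,\dots,|a_n|$ is positive and log-concave, as it is for $(x+1)^n$ or a truncated exponential series. Then $-\log_2|a_i|-1$ is a convex minorant of $f$, so $A_i\le2|a_i|$. In this case \Cref{thm:accuracy} gives $|\hat a_i-a_i|\le2\eps|a_i|$, which is backward stability in the classical coefficientwise sense. For coefficients far below the Newton polygon we make no such claim.

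The bound also protects the roots. A root that is well conditioned in $a$ can be very ill conditioned in $ab$, when $b$ is small nearby. This is what happens to the root $1$ in \Cref{prop:rounding}: at low precision, the correctly rounded product has no root close to it. After a successful run of \Cref{alg:main}, the roots of $\tilde c$ are exactly those of $\hat a$ and $\hat b$. The accuracy of each root is then governed by its conditioning in its own factor.

\subsection{What remains open}

\Cref{thm:optimal} does not cover an algorithm that chooses its rounding errors deliberately. For arbitrary algorithms we can only prove that the output must be twice as long as the input.

\begin{example}
Let $a=b=x+1+4\eps$, so that $A_0=2$ and $A_1=1$. Suppose $\tilde c=\hat a\hat b$ has backward Newton error at most $\eps$. Then $\hat a(-1)$ and $\hat b(-1)$ lie in $[\eps,7\eps]$, so $0<\tilde c(-1)\le49\eps^2$. Every coefficient of $\tilde c$ is at least $1/2$. If the coefficients have $P$-bit mantissas, they are multiples of $2^{-P}$, and so is $\tilde c(-1)$. Hence $P\ge2t-6$.
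\end{example}

We do not know whether $2t+O(\log\nu)$ output bits always suffice.

We also do not know whether the randomness can be removed within the same time bound. For matrix diagonalization, Colbrook \cite{colbrook} has recently found a deterministic choice of the perturbation in exact arithmetic. Here, by \Cref{prop:factor}, it would be enough to find a separated pair near $(a,b)$ with the parameters of \Cref{lem:random}.

\begin{thebibliography}{BGKS23}

\bibitem[BEK99]{bek}
P.~Borwein, T.~Erd\'elyi, and G.~K\'os.
Littlewood-type problems on $[0,1]$.
\emph{Proc. London Math. Soc.}, 79:22--46, 1999.

\bibitem[BGKS23]{bgks}
J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava.
Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time.
\emph{Found. Comput. Math.}, 23:1959--2047, 2023.

\bibitem[Bui26]{bui}
H.~D. Bui.
Faster stable numerical polynomial multiplication.
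arXiv:2610.00387, 2026.

\bibitem[Col26]{colbrook}
M.~J. Colbrook.
Deterministic regularisation of the nonsymmetric eigenproblem.
arXiv:2611.28614, 2026.

\bibitem[Dav07]{davies}
E.~B. Davies.
Approximate diagonalization.
\emph{SIAM J. Matrix Anal. Appl.}, 29:1051--1064, 2007.

\bibitem[Dur83]{duren}
P.~L. Duren.
\emph{Univalent Functions}.
Springer, 1983.

\bibitem[FHRT23]{fhrt}
E.~Fricain, A.~Hartmann, W.~T. Ross, and D.~Timotin.
An analytic approach to estimating the solutions of B\'ezout's polynomial identity.
arXiv:2310.12734, 2023.

\bibitem[IM23]{im}
R.~Imbach and G.~Moroz.
Fast evaluation and root finding for polynomials with floating-point coefficients.
arXiv:2302.06244, 2023.

\bibitem[Sma81]{smale}
S.~Smale.
The fundamental theorem of algebra and complexity theory.
\emph{Bull. Amer. Math. Soc. (N.S.)}, 4:1--36, 1981.

\bibitem[TT20]{tct}
J.~Tonelli-Cueto and E.~Tsigaridas.
Condition numbers for the cube. I: Univariate polynomials and hypersurfaces.
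arXiv:2006.04423, 2020.

\bibitem[TV20]{tvb}
F.~Tisseur and M.~Van Barel.
Min-max elementwise backward error for roots of polynomials and a corresponding backward stable root finder.
arXiv:2001.05281, 2020.

\bibitem[vdH08]{vdh}
J.~van der Hoeven.
Making fast multiplication of polynomials numerically stable.
Technical Report 2008-02, Universit\'e Paris-Sud, 2008.

\end{thebibliography}

\end{document}
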